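# Oscillatory Instability of Persisting Equilibria in Current-Limited Grid-Forming Inverters

Claude

*Autonomous unpublished manuscript*

**Abstract**—When a voltage sag activates the circular current limiter of a grid-forming inverter, the operating equilibrium persists if the saturated power-angle curve has a positive slope at the switching boundary. This slope diverges as the grid resistance vanishes. This paper asks whether it can be too large, and what activation then does to the inverter. The main model is the single-inverter equivalent circuit with its inductor dynamics retained, at setpoints whose power factor at the current limit exceeds $R/|Z|$. The slope has an explicit upper limit, above which the persisting equilibrium is unstable from activation down to a unique restabilisation voltage. For sufficiently large virtual inertia, and enough damping to stabilise normal operation, three damping thresholds are proved to separate four outcomes: stable persistence, an oscillation growing linearly with the sag, a jump to a finite oscillation with hysteresis, and escape past the unstable equilibrium. A closed-form characteristic polynomial is also derived for a full-order model with standard inner loops. With published benchmark parameters, it shows that the persisting equilibrium is unstable just after activation. The nonlinear outcomes are proved for the equivalent circuit only.

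## I. Introduction

Power systems with a high share of renewable generation increasingly rely on grid-forming (GFM) inverters for voltage and frequency support. These inverters tolerate little overcurrent, so even a moderate sag can activate their current limiters [1]. A common choice is the circular current limiter (CCL), which scales the current reference without rotating it.

Fan and Wang [2] represented the CCL by a variable series resistance. Lin, Preece and Papadopoulos [3] added the filter capacitor and derived the lower boundary voltage (LBV) at which the CCL is activated. They showed that the equilibrium continues from the normal-control mode (NCM) into the current-limited mode (CLM) when the boundary slope $C^-$ is positive. They call it a saturated stable equilibrium point (satSEP) and follow it to a saddle node at a lower collapse voltage. Their formula for $C^-$ has the grid resistance in its denominator, so low-loss grids appear to satisfy the criterion with the widest margin.

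Recent energy methods cover repeated activation of the limiter [4], and networks with reactive limiters [5]. They use algebraic circuit equations, under which the swing energy cannot grow. Circuit dynamics are known to restrict the validity of such power-angle models [6]. Detailed studies have also found limiter-induced oscillations and instabilities [7], [8], as well as Hopf bifurcations caused by the inner loops or by smoothing the CCL [9]. However, no closed-form upper limit on $C^-$, and no proved classification of the outcomes beyond it, appears to be available.

The contributions of this paper are as follows.

1. For the dynamic equivalent circuit, under the setpoint condition (6), the criterion $C^->0$ is replaced by a two-sided one. When its upper bound is exceeded, there is exactly one interval of instability, which starts at the LBV.
2. For the full-order model (2), a characteristic polynomial is derived in closed form. With the single-inverter parameters of [3] and $P^*=0.70$, the satSEP is unstable just below the LBV.
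3. For the circuit with large inertia and a stable NCM, persistence is shown to have four outcomes. In the most severe, the inverter escapes at the LBV although the equilibrium survives to a lower voltage.

Section II gives the bifurcation background and Section III the models. Section IV derives the stability conditions, and Section V the nonlinear outcomes. Section VI evaluates the benchmark, and Section VII concludes.

## II. Persistence and Stability

At a persistence bifurcation, an equilibrium crosses a switching boundary and remains admissible [10]. Its Jacobian jumps, so a complex pair of eigenvalues can jump across the imaginary axis. In planar systems, a small stable cycle is then born if the contraction on one side of the boundary outweighs the expansion on the other [11], [12].

The threshold $D_{\rm jump}$ below is the counterpart of this planar balance. The planar theorems do not apply directly, because the circuit has four states and loses one in saturation. The analysis instead uses the classical ideas of damping torque [13] and Pontryagin–Melnikov energy balance. The energy balance is proved here across the switching boundary, uniformly down to zero amplitude.

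## III. Piecewise-Smooth Modelling

### A. Full-Order Model

Let $E$ be the voltage reference, $I$ the current limit, and $\omega_b$ the base frequency. The virtual synchronous machine obeys
$$M\ddot\delta+D\dot\delta=P^*-P,\qquad D=\frac1{m_p\omega_b},\qquad M=\frac D{\omega_c},\tag{1}$$
with droop gain $m_p$ and filter cut-off $\omega_c$.

The inner-loop equations are not printed in [3]. The following standard ones reproduce its equilibria. They are written in the inverter frame, with unit feedforward, a lossless filter, and decoupling at $\omega=1+\dot\delta/\omega_b$:
$$\begin{aligned}
\ell_g\dot i_g&=v-V_ge^{-j\delta}-(R_g+j\omega X_g)i_g, & c\dot v&=i-i_g-j\omega B_cv,\\
\ell_f\dot i&=k_p(i_{\rm lim}-i)+k_i\gamma, & \dot\gamma&=i_{\rm lim}-i,\\
i_{\rm ref}&=i_g+j\omega B_cv+k_v(E-v)+k_\xi\xi, & i_{\rm lim}&=i_{\rm ref}\min\{1,I/|i_{\rm ref}|\}.
\end{aligned}\tag{2}$$
Here $(\ell_g,c,\ell_f)=(X_g,B_c,L_f)/\omega_b$ and $P=\operatorname{Re}(v\bar i_g)$. All gains and $R_g$ are positive. The integrator obeys $\dot\xi=E-v$ in the NCM and is frozen in the CLM. As in [3], it is frozen at its value at the boundary equilibrium, which is $\xi=0$.

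At a CLM equilibrium, $i_{\rm ref}=(1+k_vR_e)i$ and $E=v+R_ei$ for some $R_e>0$. This is the equivalent circuit of [2], [3].

### B. Dynamic Equivalent Circuit

Put $A=(1-B_cX_g)^2+B_c^2R_g^2$ and $H=X_g-B_c(R_g^2+X_g^2)$, and assume $H>0$. The grid and capacitor have the Thevenin parameters
$$Z=R+jX=\frac{R_g+jH}{A},\qquad V=\frac{V_g}{\sqrt A}.\tag{3}$$
Measuring angles from this source and retaining the inductance $\ell=X/\omega_b$ gives
$$\ell\dot i=Ee^{j\delta}-V-(Z+R_e)i,\qquad |i|\le I,\quad R_e\ge0,\quad R_e(I-|i|)=0,\tag{4}$$
$$P=V\operatorname{Re}i+R|i|^2+\ell\operatorname{Re}(\dot i\,\bar i).\tag{5}$$
For $B_c=0$, this is (2) with an ideal current loop and $\xi=0$. For $B_c>0$, it is an approximation with the same equilibria and power-angle slopes.

In the variables $(\delta,\ M\dot\delta+\ell|i|^2/2,\ i)$, the system is a Lipschitz vector field projected onto a closed convex set. Its solutions are therefore unique, locally Lipschitz, right-differentiable, and continuous in the initial state [14, Ch. III].

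Let $0<P^*<EI$ and $Q=\sqrt{E^2I^2-(P^*)^2}$. In this notation, the LBV and slope of [3] are
$$V_b^2=\frac{(P^*-RI^2)^2+(Q-XI^2)^2}{I^2},\qquad C^-=\frac{P^*(Q-XI^2)}{RI^2}.$$
It is assumed throughout that
$$XI^2<Q<XP^*/R.\tag{6}$$
The first inequality is the persistence condition $C^->0$. The second says that $P^*/(EI)>R/|Z|$. Together they give $a:=P^*/I-RI>0$, and $V=a$ is the collapse voltage of [3].

## IV. Analytical Conditions for Stability in the Current-Limited Mode

### A. Two-Sided Slope Condition

In the CLM, write $i=Ie^{j\theta}$ and $r=R+R_e$. Equations (4) and (5) become
$$\begin{aligned}\ell I\dot\theta&=E\sin(\delta-\theta)+V\sin\theta-XI,\\ rI&=E\cos(\delta-\theta)-V\cos\theta,\qquad P=RI^2+VI\cos\theta.\end{aligned}\tag{7}$$
Along the static power-angle curve $P_s(\delta)$, differentiation gives
$$\frac{d\theta}{d\delta}=\frac{V\cos\theta+rI}{rI},\qquad \frac{dP_s}{d\delta}=-VI\sin\theta\,\frac{d\theta}{d\delta}.\tag{8}$$
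The persisting equilibrium exists for $a<V<V_b$. It has $V\cos\theta=a$ and $V\sin\theta=-b$, and its slope $C$ is given by
$$b=\sqrt{V^2-a^2},\qquad rI=\sqrt{E^2-(b+XI)^2}-a,\qquad C=b\Big(I+\frac ar\Big).\tag{9}$$

A nearby state with $|i|<I$ has $\ell\,d|i|/dt$ close to $R_eI>0$. It reaches the limit in a time proportional to $I-|i|$, and stays there while it remains nearby. Stability is thus decided by (1) and (7), whose characteristic equation is
$$(Ms^2+Ds)(\ell s+r)+rC=0.\tag{10}$$
By the Routh–Hurwitz test, the equilibrium is asymptotically stable if
$$C<D\Big(\omega_c+\frac r\ell\Big).\tag{11}$$
Under the reverse inequality, (10) has roots with positive real part. They are non-real because all coefficients are positive.

As $V$ falls from $V_b$ to $a$, $b$ decreases to zero and $r$ increases from $R$. The left side of (11) therefore decreases strictly from $C^-$ to zero, while the right side increases. This proves the following.

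**Result 1.** *Consider (1), (4), (5) under (6). The whole branch $a<V<V_b$ is asymptotically stable if and only if*
$$0<C^-\le D\Big(\omega_c+\frac R\ell\Big).\tag{12}$$
*Otherwise, equality holds in (11) at a unique $V_H\in(a,V_b)$. The equilibrium is oscillatorily unstable for $V_H<V<V_b$ and asymptotically stable for $a<V<V_H$.*

As $R\to0$ with the other parameters fixed, $C^-$ diverges and the upper bound stays finite. No fixed inertia and damping satisfy (12) on all low-loss grids.

### B. Inclusion of the Capacitor and Inner Loops

Rotate the variables of (2) so that the equilibrium current is $I$ and the voltage is $v_r+jv_t$. At the LBV, $v_r=P^*/I$ and $v_t=Q/I$. With $\rho=R_g+\ell_gs$ and $\sigma=\rho^2+X_g^2$, define
$$\begin{aligned}
q_0&=1+2(cs\rho-B_cX_g)+(c^2s^2+B_c^2)\sigma,\\
q_1&=\rho+cs\sigma,\qquad q_2=X_g-B_c\sigma,\\
W_0&=(k_v+cs)(k_ps+k_i),\\
W_1&=k_vR_e(k_ps+k_i)+(1+k_vR_e)\ell_fs^2,\\
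N&=v_t(q_0-csq_1)-(I-cv_rs)q_2.
\end{aligned}\tag{13}$$
The grid and capacitor present the impedance $(q_1+jq_2)/q_0$. Neither $q_0$ nor $W_0$ vanishes for $\operatorname{Re}s\ge0$, since the zeros of $q_0$ are the modes of a damped RLC circuit.

Consider a mode with $\operatorname{Re}s\ge0$. The current loop gives
$$\Delta i_{\rm lim}=\frac{\ell_fs^2+k_ps+k_i}{k_ps+k_i}\,\Delta i.$$
The CCL removes the radial part of $\Delta i_{\rm ref}$ and divides its tangential part by $1+k_vR_e$. Hence $\Delta i$ is tangential, with amplitude $y$. Since $i_{\rm ref}=i-c\dot v+k_v(E-v)$, the tangential equation is $W_1y=-W_0\Delta v_t$.

In the grid frame, the current perturbation is tangential with amplitude $y_g=y+I\Delta\delta$. The voltage perturbation there has radial and tangential parts $(-q_2,q_1)y_g/q_0$. Thus $\Delta v_t=q_1y_g/q_0-v_r\Delta\delta$. Using $P=\operatorname{Re}(v\bar i)-\frac c2\frac d{dt}|v|^2$, one obtains
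$$(W_1+W_0q_1/q_0)y_g=(v_rW_0+IW_1)\Delta\delta,\qquad \Delta P=Ny_g/q_0.$$
All other perturbations are determined by $(y_g,\Delta\delta)$. Together with (1), these equations have a nonzero solution exactly when
$$\chi(s):=(Ms^2+Ds)(W_1q_0+W_0q_1)+(v_rW_0+IW_1)N=0.\tag{14}$$

Near $s=0$, (14) has the form $Ms^2+Ds+\Gamma(s)=0$. For any real analytic $\Gamma$ with $\Gamma(0)>0$, the implicit function theorem in the variable $s\sqrt M$ gives two roots
$$s=\pm j\sqrt{\frac{\Gamma(0)}M}-\frac{D+\Gamma'(0)}{2M}+O(M^{-3/2}).\tag{15}$$
At the LBV, $W_1=O(s^2)$, so $\Gamma=v_rN/q_1+O(s^2)$. Therefore $\Gamma(0)=C^-$ and
$$-\Gamma'(0)=D_{\rm full}:=\frac{C^-[\ell_g+c(R_g^2+X_g^2)]-v_rN'(0)}{R_g}.\tag{16}$$
The roots of $\chi$ depend continuously on $V_g$, which completes the proof of the next result.

**Result 2.** *For (1), (2) with $\xi$ frozen at zero, the CLM eigenvalues with $\operatorname{Re}s\ge0$ are exactly the zeros of $\chi$ in that half-plane. If (6) holds and $D<D_{\rm full}$, then for any fixed positive inner-loop gains and every sufficiently large $M$, the persisting equilibrium is oscillatorily unstable just below the LBV.*

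## V. Outcomes of Limiter Activation

This section treats the circuit (1), (4), (5), with $V$ near $V_b$.

### A. Potential Well

The static NCM range is $|\delta|\le\delta_a(V)$, where $|Ee^{j\delta_a}-V|=|Z|I$. At $V=V_b$, the equilibrium angle $\delta_b$ satisfies
$$EV_b\sin\delta_b=XP^*-RQ>0,\qquad EV_b\cos\delta_b=(aP^*+bQ)/I>0.$$
Hence $\delta_b=\delta_a\in(0,\pi/2)$. In the NCM,
$$P_s=[RE^2+EV(X\sin\delta-R\cos\delta)]/|Z|^2.$$
It follows that $P_s<P^*$ on $[-\delta_b,\delta_b)$, and that the left slope at $\delta_b$ is $C_N=XE^2/|Z|^2-Q>0$.

By (7), the only other equilibrium has $V\cos\theta=a$ and $V\sin\theta=+b$. It is admissible because $|XI-b|<XI+b$ gives $r>R$, and its slope is negative by (8). For $V$ near $V_b$, the function $P_s-P^*$ thus has exactly two zeros per period. They are the operating angle $\delta_e$ and a saddle $\delta_u\in(\delta_e,\delta_e+2\pi)$.

Call $[\delta_u-2\pi,\delta_u]$ the *well*, and define
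$$U(\delta)=\int_{\delta_e}^{\delta}(P_s-P^*),\qquad \mathcal E=\tfrac12M\dot\delta^2+U(\delta).$$
The barrier $h_*(V)$ is the smaller end value of $U$, and $h_*=h_*(V_b)$.

The depth of the sag is measured by $\mu=P^*-P_s(\delta_a)$. Differentiating the formula for $V_b$ with respect to $P^*$ gives
$$\mu=\frac{V_bQ}{XP^*-RQ}(V_b-V)+O\big((V_b-V)^2\big).\tag{17}$$

### B. Damping Thresholds

The circuit will be shown to supply the negative damping
$$g(\delta)=\begin{cases}D_N:=2\ell E^2RX/|Z|^4,&\text{NCM},\\[1mm](\ell/r)\,dP_s/d\delta,&\text{CLM}.\end{cases}\tag{18}$$
At activation, it jumps from order $R$ to order $R^{-2}$. Its mean over a swing of energy $h\le h_*(V)$ is
$$\Theta(h,V)=\frac{\int g\sqrt{h-U}\,d\delta}{\int\sqrt{h-U}\,d\delta},\tag{19}$$
with both integrals over the part of the well where $U<h$. Define
$$D_{\rm osc}=\frac{\ell C^-}R,\qquad
D_{\rm jump}=\frac{D_N\sqrt{C^-}+D_{\rm osc}\sqrt{C_N}}{\sqrt{C^-}+\sqrt{C_N}},\qquad
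D_{\rm esc}=\inf_{0<h\le h_*}\Theta(h,V_b).\tag{20}$$

For small swings, rescale $\delta-\delta_e$ by $\sqrt h$. As $(h,V)\to(0,V_b)$ with $\mu\ge0$, the slopes on the two sides of $\delta_a$ tend to $C_N$ and $C^-$, and $g$ tends to $D_N$ and $D_{\rm osc}$. Hence $\Theta-\Theta_0\to0$, where $\Theta_0$ is (19) evaluated with these constant values.

If $h\le\mu^2/(2C^-)$, this limiting swing stays in the CLM and $\Theta_0=D_{\rm osc}$. For larger $h$ and $\mu>0$, write $h=\frac12\mu^2(u^2+1/C^-)$ with $u>0$. Consider the swing in the plane $(\delta,\sqrt M\dot\delta)$. Stretching the angle by the square root of the local slope turns its two parts into circular segments of half-chord $u\mu$. Their original areas are $u^2\mu^2\alpha_N$ and $u^2\mu^2\alpha_C$, where
$$\alpha_N=\frac{\varphi(\arctan(u\sqrt{C_N}))}{\sqrt{C_N}},\quad
\alpha_C=\frac{\varphi(\pi-\arctan(u\sqrt{C^-}))}{\sqrt{C^-}},\quad
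\varphi(\beta)=\frac{\beta-\sin\beta\cos\beta}{\sin^2\beta}.$$
Thus
$$\Theta_0=\frac{D_N\alpha_N+D_{\rm osc}\alpha_C}{\alpha_N+\alpha_C}.\tag{21}$$

Since $\varphi'=2(\sin\beta-\beta\cos\beta)/\sin^3\beta>0$, the ratio $\alpha_N/\alpha_C$ increases strictly from $0$ to $\sqrt{C^-/C_N}$. If $D_N<D_{\rm osc}$, then $\Theta_0$ decreases strictly in $u$ from $D_{\rm osc}$ to $D_{\rm jump}$. For $\mu=0$ it equals $D_{\rm jump}$, so $D_{\rm esc}\le D_{\rm jump}$.

For $D_{\rm jump}<D<D_{\rm osc}$, let $u_c$ be the unique solution of $\Theta_0=D$, and put
$$h_c=\tfrac12\mu^2\big(u_c^2+1/C^-\big).\tag{22}$$

**Result 3.** *Consider (1), (4), (5) under (6). Fix $D>D_N$ and $\eta\in(0,1)$. There are $M_0,\Delta V>0$ and $0<h_1<h_2<h_*$ such that the following holds for all $M\ge M_0$ and $|V-V_b|\le\Delta V$.*

*For $V>V_b$, the NCM equilibrium is asymptotically stable. Call a solution* excited *if it starts in the well with $\mathcal E\le h_1$ and does not converge to the operating equilibrium.*

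1. ***Stable persistence.*** *If $D>D_{\rm osc}$, the equilibrium is also asymptotically stable for $V<V_b$.*
2. ***Soft oscillation.*** *If $D_{\rm jump}<D<D_{\rm osc}$ and $V<V_b$, there is a periodic solution with $|\mathcal E-h_c|\le\eta h_c$. Every excited solution eventually stays in this band.*
3. ***Jump with hysteresis.*** *If $D_{\rm esc}<D<D_{\rm jump}$, there is a periodic solution with $h_1\le\mathcal E\le h_2$, for $V$ on either side of $V_b$. For $V\le V_b$, every excited solution eventually stays in this band.*
4. ***Escape.*** *If $D<D_{\rm esc}$ and $V\le V_b$, every excited solution leaves the well, unless it converges to a saddle.*

*Within the bands of cases 2 and 3, the limiter engages and releases in every swing. In cases 2–4 with $V<V_b$, every solution starting in the well with $0<\mathcal E\le h_1$ and the static current is excited.*

By (17) and (22), the amplitude in case 2 is proportional to $V_b-V$, up to the stated tolerance.

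Case 1 follows from Result 1. At an NCM equilibrium with reactive power $Q_e$, linearisation gives $Ms^2+Ds+\Gamma(s)=0$ with
$$\Gamma(s)=\frac{E^2X}{(R+\ell s)^2+X^2}-Q_e,\qquad \Gamma(0)>0,\qquad \Gamma'(0)=-D_N.$$
For large $M$, two roots are stable by (15), and the other two approach $(-R\pm jX)/\ell$. This proves stability for $V>V_b$. The next three subsections prove cases 2–4, each of which implies $D_N<D_{\rm osc}$.

### C. Energy Balance Across the Switching Boundary

Put $\epsilon=M^{-1/2}$ and $\tau=\epsilon t$. From here on, primes denote $d/d\tau$, so that
$$\delta''+\epsilon D\delta'=P^*-P,\qquad \mathcal E'=-\delta'(\epsilon D\delta'+P-P_s).\tag{23}$$
The letter $\kappa$ denotes positive constants independent of $\epsilon$, $V$ and the solution.

Let $S(f)$ be the static current produced by a driving voltage $f$. It equals $f/Z$ for $|f|\le|Z|I$, and $f/(\sqrt{|f|^2/I^2-X^2}+jX)$ otherwise. Both pieces are smooth up to their common boundary.

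The limiter voltage $R_ei$ is an outward normal to the current disc, so it is monotone in $i$. Consequently, $S$ is Lipschitz with constant $1/R$. For the same reason, the distance $d$ between two currents driven by $f_1$ and $f_2$ obeys $\epsilon\ell d'\le-Rd+|f_1-f_2|$.

Apply this inequality to a solution and its time shift, and let the shift tend to zero. This gives $|i'|\le\nu$, where
$$\epsilon\ell\nu'=-R\nu+E|\delta'|,\qquad \nu(0)=|i'(0^+)|\le\kappa/\epsilon.\tag{24}$$
With $f=Ee^{j\delta}-V$ and $w=\epsilon\ell i'$, equations (4) and (5) read
$$i=S(f-w),\qquad P=\Pi(\delta,w):=\big[V\operatorname{Re}i+R|i|^2+\operatorname{Re}(w\bar i)\big]_{i=S(f-w)}.$$
Write $i_s(\delta)=S(f)$. While $\delta$ is in the well, it follows almost everywhere that
$$|i-i_s|+|P-P_s|\le\kappa\epsilon\nu,\qquad |(\sqrt{\mathcal E})'|\le\kappa\epsilon(\sqrt{\mathcal E}+\nu).\tag{25}$$

Call a solution *slow* when $\nu\le\Lambda\sqrt{\mathcal E}$, where $\Lambda=2E/R$. Whenever $\nu\ge\Lambda\sqrt{\mathcal E}$, the bound $|\delta'|\le\sqrt{2\mathcal E}$ gives
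$$\epsilon\ell\nu'\le-R\nu/4,\qquad |(\sqrt{\mathcal E})'|\le\kappa\epsilon\nu.$$
For small $\epsilon$, these estimates have three consequences.

- A slow solution remains slow while in the well, and it satisfies $|\mathcal E'|\le\kappa\epsilon\mathcal E$.
- Before a solution becomes slow, $\int\nu\,d\tau\le\kappa$, so $\sqrt{\mathcal E}$ changes by $O(\epsilon)$.
- If it never becomes slow, $\nu$ and $\mathcal E$ tend to zero.

Hence every excited solution becomes slow with $0<\mathcal E\le2h_1$. A solution starting with $i=i_s$ has $\nu(0)=0$ and is slow at once.

Away from the activation angles,
$$\partial_w\Pi(\delta,0)\Big[\ell\,\frac{di_s}{d\delta}\Big]=-g(\delta).\tag{26}$$
In the NCM, $\Pi=\operatorname{Re}[Ee^{-j\delta}(f-w)/Z]$, so the left side is $-\ell E^2\operatorname{Re}(j/Z^2)=-D_N$. In the CLM, $di_s/d\delta$ is tangential and the term $\operatorname{Re}(w\bar i)$ contributes nothing. The relation $\operatorname{Im}[(f-w)e^{-j\theta}]=XI$ shifts $\theta$ by $-(\ell/r)\,d\theta/d\delta$, which gives (26).

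**Lemma.** *Fix $\bar h<h_*$ and $\vartheta<1$. Suppose a slow solution passes an angle $\delta_0$ in the well with $\delta'>0$ and energy $h\in(0,\bar h]$, where $U(\delta_0)\le\vartheta h$. It next passes $\delta_0$ in that direction after a bounded interval of $\tau$, with energy*
$$h+\epsilon\mathcal A\,[\Theta(h,V)-D+o(1)],\qquad \mathcal A=2\int\sqrt{2(h-U)}\,d\delta.\tag{27}$$
*The error tends to zero with $\epsilon$, uniformly in $h$, in $V$ near $V_b$, and in the solution.*

*Proof.* Take any sequence of such data with $\epsilon\to0$. It suffices to prove the claim along a subsequence. Let $i_e=i_s(\delta_e)$, and set
$$x=(\delta-\delta_e)/\sqrt h,\qquad z=(i-i_e)/\sqrt h.$$
Regard $(P_s-P^*)/\sqrt h$ and $(i_s-i_e)/\sqrt h$ as functions of $x$. They are uniformly Lipschitz and piecewise smooth.

Pass to a subsequence on which $V$, $h$, $x(0)$ and the rescaled activation angles converge, the last possibly to infinity. The two functions then converge locally uniformly to limits $F$ and $J$. Their derivatives converge away from the limiting activation points.

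By (25) and slowness, $x$ converges in $C^1$ on bounded intervals to a solution $x_0$ of $x_0''=-F(x_0)$ with energy one. This solution is periodic. Indeed, if $h\to0$ then $F$ is piecewise linear with positive slopes, and otherwise the energy lies below the barrier. Since $\vartheta<1$, its crossings of the section are transversal, so the return times converge.

Also $z\to J(x_0)$ uniformly, and $z'$ is bounded. Thus $z'\rightharpoonup(J\circ x_0)'$ weakly in $L^2$.

The limit orbit meets an activation point at finitely many times per period. At any other time, the distance from $f$ to the circle $|f|=|Z|I$ is at least a constant times $\sqrt h$, whereas $w=O(\epsilon\sqrt h)$. A Taylor expansion within one smooth piece gives
$$\frac{P-P_s}{\epsilon\sqrt h}=\ell\,\partial_w\Pi(\delta,0)[z']+o(1).$$
The coefficient and the remainder converge boundedly almost everywhere. Insert this expansion into (23) and use weak convergence together with (26). The energy change divided by $\epsilon h$ tends to $\int(g-D)(x_0')^2d\tau$, with $g$ replaced by its limit. This is also the limit of $\mathcal A(\Theta-D)/h$. ∎

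The ratio $\mathcal A/h$ is bounded above and away from zero. During one swing, the energy is $h(1+O(\epsilon))$.

### D. Sustained Oscillations

In case 2, $\eta$ may be assumed small. For small $h_1$ and $\Delta V$, the monotonicity of (21) gives the following signs, each with a uniform margin:

- $\Theta>D$ for $0<h\le(1-\eta/4)h_c$;
- $\Theta<D$ for $(1+\eta/4)h_c\le h\le4h_1$.

Put $h^\pm=(1\pm\eta/2)h_c$.

In case 3, choose $h^+<h_2<h_*$ with $\Theta(h^+,V_b)<D$. Since $\Theta_0\ge D_{\rm jump}>D$, a small $h_1$ makes $\Theta-D$ uniformly positive for $h\le4h_1$ and $V\le V_b$ close to $V_b$. Put $h^-=2h_1$. By continuity, the signs of $\Theta-D$ near $h^-$ and $h^+$ persist for $V$ slightly above $V_b$.

In both cases, (27) changes the energy by $O(\epsilon h)$ per swing, and the change points inward near both ends of $[h^-,h^+]$. This interval therefore traps the successive energies of a slow solution.

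For $V\le V_b$, an energy below $h^-$ grows by a factor of at least $1+\epsilon/\kappa$ per swing. In case 2, an energy in $(h^+,4h_1]$ shrinks in the same way. Every excited solution thus enters the interval, and then stays in the stated band. The growth at small energy also holds in case 4. It shows that solutions starting with positive energy and the static current are excited.

In both cases, $U(\delta_a)/h^-$ is bounded by a constant less than one. Each swing in the band therefore extends a distance of order $\sqrt h$ to both sides of $\delta_a$. Since $w=O(\epsilon\sqrt h)$, the limiter engages and releases.

To obtain a periodic solution, take $\delta_a-\delta_0$ to be a small fixed positive multiple of $\sqrt{h^-}$. On the section $\delta=\delta_0$, $\delta'>0$, consider the compact convex set
$$\mathcal K=\{(h,i):h^-\le h\le h^+,\ \ |Z|\,|i-i_s(\delta_0)|\le\epsilon\ell\Lambda\sqrt h\}.$$
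Here $I-|i_s(\delta_0)|\ge\sqrt h/\kappa$. For small $\epsilon$, the points of $\mathcal K$ have $|i|<I$, and by (25) so do slow solutions crossing the section in the band. At such points, $\epsilon\ell|i'|=|Z||i-i_s|$.

Solutions starting in $\mathcal K$ are therefore slow and return to $\mathcal K$. The return map is continuous by transversality. Brouwer's theorem gives a fixed point, which completes cases 2 and 3.

### E. Escape From the Well

In case 4, $\Theta-D$ is uniformly positive for $0<h\le h_*(V)$ and $V\le V_b$ close to $V_b$. Suppose the claim fails along a sequence with $\epsilon\to0$ and $V\to V_b$. There are then excited solutions that stay in the well and do not converge to a saddle.

By the Lemma, after a time shift they are slow and have $\mathcal E\ge h_*-o(1)$ for all $\tau\ge0$. They also have $\mathcal E\le h_*+o(1)$. Otherwise they would pass through a fixed level slightly above $h_*$, where the limiting conservative motion leaves the well in bounded time.

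Fix a small $\beta>0$. Divide time into *visits*, during which $\delta$ is within $\beta$ of a saddle of limiting height $h_*$, and *excursions* between visits.

Excursions have bounded duration and converge to arcs of the separatrix. The limit argument of the Lemma applies to these arcs. Since $\Theta(h_*,V_b)>D$, each complete excursion gains at least $\kappa_1\epsilon$, where $\kappa_1>0$ is independent of small $\beta$. If both saddles have height $h_*$, an excursion covers half of the loop, and the same conclusion holds.

During a visit, let $x$ be the signed distance to the saddle. Its negative slope gives $x(P^*-P_s)\ge x^2/\kappa$. Equations (23)–(25) and Young's inequality then yield
$$(xx')'\ge\tfrac12(x')^2+x^2/\kappa-\kappa\epsilon^2\nu^2,\qquad \int\nu^2d\tau\le\kappa\Big(\epsilon+\int(x')^2d\tau\Big).$$
Since $|xx'|\le\kappa\beta$, integration over a visit of any length gives
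$$\int\big(x^2+(x')^2+\nu^2\big)d\tau\le\kappa(\beta+\epsilon).\tag{28}$$
By (23) and (25), a visit changes the energy by at most $\kappa\epsilon(\beta+\epsilon)$. For small $\beta$ and $\epsilon$, this is less than $\kappa_1\epsilon/2$.

The energy is bounded, so there are finitely many excursions and the last visit never ends. The functions $x$, $x'$ and $\nu$ are Lipschitz, so (28) forces them to zero. The solution then converges to the saddle. This contradiction completes the proof of Result 3. ∎

**Remark.** The proof gives no numerical value of $M_0$. It shows that the energy bands attract, but it does not show that the periodic solution in a band is unique.

## VI. Application to the Single-Inverter Benchmark

Case 1 of [3] has $R_g=0.021$, $X_g=0.24$, $B_c=0.066$, $L_f=0.15$ and $E=I=1$. Its controller has $m_p=0.02$, $\omega_c=31.4$, $\omega_b=120\pi$ and $(k_v,k_p,k_i)=(0.52,0.73,1.19)$.

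For $P^*=0.70$, one finds $R=0.021681$, $X=0.243832$, $V_b=0.825414$ and $a=0.678319$, and (6) holds. Multiplying the last two values by $\sqrt A=0.98416$ recovers the published thresholds of $0.812$ and $0.668$ p.u.

### A. Slope Condition

The slope is $C^-=15.18$, whereas the upper bound in (12) is $8.61$. Equality in (11) holds at $r=0.0311$, so the circuit is unstable for approximately $0.807<V_g<0.812$ p.u. This interval is narrow, but every continuous sag into the CLM enters it. With $m_p=0.05$ and $\omega_c=2$, which corresponds to an inertia constant of 5 s, it extends down to $0.790$ p.u.

### B. Full-Order Model

At the LBV, with $s=\omega_b\lambda$, the factors in (14) are
$$\begin{aligned}
(Ms^2+Ds)&=50\lambda+600.3\lambda^2,\\
(W_1q_0+W_0q_1)/\omega_b&=3.447\times10^{-5}+0.008376\lambda+0.2389\lambda^2+0.01243\lambda^3+\cdots,\\
(v_rW_0+IW_1)/\omega_b&=0.001149+0.2659\lambda+0.1837\lambda^2,\\
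N&=0.4555+0.01260\lambda+0.01526\lambda^2-0.000176\lambda^3.
\end{aligned}$$
The coefficients of $\chi/\omega_b$, in increasing powers of $\lambda$, are
$$(\chi_0,\dots,\chi_8)=(0.000523,\ 0.1228,\ 0.5266,\ 16.98,\ 144.0,\ 7.776,\ 3.794,\ 0.1158,\ 0.02259).$$

A real polynomial with positive leading coefficient and no zero in the open right half-plane has a totally nonnegative Hurwitz matrix [15]. In particular, it must satisfy $\chi_2\chi_3\ge\chi_1\chi_4$. Here
$$\chi_2\chi_3<9,\qquad \chi_1\chi_4>17.$$
There are therefore unstable zeros, and they are non-real because all coefficients are positive. Numerically, a pair lies near $s=4.2\pm j29.4\ \mathrm{s}^{-1}$, a growing oscillation at 4.7 Hz.

Thus, in model (2), the benchmark satSEP is unstable just below the LBV. This does not conflict with the equilibrium branches computed in [3], or with its time-domain study, which uses a different network. Equation (16) gives $\omega_bD_{\rm full}=175.9$, against $\omega_bD=50$. Any fixed retuning of the inner loops therefore remains unstable at sufficiently large inertia.

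### C. Occurrence of the Four Outcomes

For the circuit, $C_N=3.355$ and
$$\omega_b(D_N,\ D_{\rm jump},\ D_{\rm osc})=(0.718,\ 55.1,\ 170.8).$$
The remaining threshold can be bounded from five static points of (7) at $V=V_b$. Both $\theta$ and $r$ increase with $\delta$ on this arc.

| $\theta$ | $-0.6062$ | $-0.4$ | $0$ | $0.4$ | $0.6062$ |
|---|---|---|---|---|---|
| $\delta$ | 0.1892 | 0.2008 | 0.2463 | 0.3223 | 0.3778 |
| $r$ | 0.0217 | 0.0647 | 0.1444 | 0.2367 | 0.2957 |
| $P_s-P^*$ | 0 | 0.0819 | 0.1471 | 0.0819 | 0 |

The table gives $0.009<U(\delta_u)<0.028$. The NCM slope lies in $[3.2,3.4]$, so $U(-\delta_b)>0.2$. Hence $h_*=U(\delta_u)$, and the left part of every swing below the barrier stays in the NCM.

At $h=0.009$, the NCM part of $\int\sqrt{1-U/h}\,d\delta$ is at least $\frac\pi4\sqrt{h/1.7}>0.057$. The positive part of $g$ has integral at most $0.1471\,\ell/R$ over the CLM arc. Therefore
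$$D_{\rm esc}\le D_N+\frac{0.1471\,\ell}{0.057R}<\frac{30}{\omega_b}.$$

For a lower bound, let $G(\delta)=\int_{\delta_b}^\delta(g-D_N)$, where $D_N=2.944\,\ell$. For $\theta\le-0.4$, (8) gives $g>50\,\ell$. For $\theta\ge-0.4$, one has $dP_s/r\ge dP_s/r|_{\theta=0}$, so
$$\frac G\ell\ge\frac{0.0819}{0.0647}-\frac{0.0820}{0.1444}-2.95\times0.189>0.$$
Thus $G>0$ on $(\delta_b,\delta_u]$. Integration by parts against the decreasing weight $\sqrt{h-U}$ gives $\Theta(h,V_b)>D_N$ for $0<h\le h_*$. The limit at $h=0$ is $D_{\rm jump}>D_N$, so $D_{\rm esc}>D_N$.

All four cases of Result 3 therefore occur on this grid as the damping varies. For sufficiently large inertia, the published 2% droop lies in case 3. The oscillation then starts with finite amplitude and can continue after the voltage has returned slightly above the LBV.

## VII. Conclusion

A positive boundary slope makes the operating equilibrium persist, but it does not make it stable. In the CLM, the current angle responds with time constant $\ell/r$. The small resistance that steepens the power-angle curve also slows this response, and the two effects multiply to give negative damping.

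For the single-inverter dynamic circuit under (6), this yields an exact two-sided slope condition and a unique restabilisation voltage. For large inertia and $D>D_N$, it yields four outcomes of activation, including hysteresis and escape at the LBV. The linear instability also occurs in the full-order model (2) at published parameters. Extending the nonlinear classification to that model, and to moderate inertia, remains open.

## References

[1] N. Baeckeland, D. Chatterjee, M. Lu, B. Johnson, and G.-S. Seo, "Overcurrent limiting in grid-forming inverters: A comprehensive review and discussion," *IEEE Trans. Power Electron.*, vol. 39, no. 11, 2024.

[2] B. Fan and X. Wang, "Equivalent circuit model of grid-forming converters with circular current limiter for transient stability analysis," *IEEE Trans. Power Syst.*, vol. 37, no. 4, pp. 3141–3144, 2022.

[3] W. Lin, R. Preece, and P. N. Papadopoulos, "Analytical prediction of equilibrium existence in current-limited grid-forming inverters," arXiv:2608.04740, 2026.

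[4] Y. Zhang, P. Huang, and Y. Wu, "Quantitative stability region estimation of grid-forming inverters with current limiting via a state-dependent switched energy function," arXiv:2611.15466, 2026.

[5] W. Zhou and Y. Gu, "An energy-based framework for transient stability of grid-forming converter networks with current limiting," arXiv:2609.36978, 2026.

[6] H. Zong, C. Zhang, Y. Zhang, X. Cai, and M. Molinas, "On the convergence of the current-constrained power angle curve of virtual admittance-based grid forming converters," arXiv:2607.08214, 2026.

[7] "Small-signal analysis of current-limiting grid-forming inverters," journal article, record at research-hub.nrel.gov.

[8] "Limit-induced instability analysis of grid-forming converter under large disturbances based on bifurcation theory," journal article, record at scholar.xjtu.edu.cn.

[9] L. I. Benedetti, R. Preece, and P. N. Papadopoulos, "Bifurcation analysis of sub-synchronous oscillations related to grid-forming converter inner controllers," arXiv:2607.18894, 2026.

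[10] M. di Bernardo, C. J. Budd, A. R. Champneys, and P. Kowalczyk, *Piecewise-Smooth Dynamical Systems*. Springer, 2008.

[11] E. Freire, E. Ponce, and F. Torres, "Hopf-like bifurcations in planar piecewise linear systems," *Publ. Mat.*, vol. 41, pp. 135–148, 1997.

[12] D. J. W. Simpson, "Twenty Hopf-like bifurcations in piecewise-smooth dynamical systems," arXiv:1905.01329, 2019.

[13] F. P. de Mello and C. Concordia, "Concepts of synchronous machine stability as affected by excitation control," *IEEE Trans. Power App. Syst.*, vol. PAS-88, no. 4, pp. 316–329, 1969.

[14] H. Brezis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.

[15] B. A. Asner, Jr., "On the total nonnegativity of the Hurwitz matrix," *SIAM J. Appl. Math.*, vol. 18, no. 2, pp. 407–414, 1970.
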